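# ON THE COST OF MERGEABLE SUMMARIES IN NONPARAMETRIC DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data too large to be stored can be summarized by sequential updating (ONLINE), or by summarizing pieces separately and merging the results (MERGE). For a $p$-variate density of Hölder smoothness $s$, ONLINE attains the optimal squared error rate $N^{-2s/(2s+p)}$ from a summary of polynomially sublinear size. We show that MERGE cannot. We consider all schemes, possibly nonlinear and randomized, that accept any order of merging, do not use the position of a piece within the data set, and summarize $n$ observations in at most $n^{\alpha+o(1)}$ bits on average, where $0<\alpha<1$. We prove that (i) random observation-specific bandwidths attain the rate $N^{-2s/(2s+p/\alpha)}$; (ii) when $s\ge p/2$, no scheme has a better exponent, even for IID data and merging orders fixed in advance; and (iii) when $s<p/2$, a weaker lower bound holds that still excludes the optimal rate. The main tool is a dimension-free inequality for sums of sub-Gaussian vectors with small covariance.

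*Key words and phrases:* Big data, density estimation, divide-and-conquer, mergeable summary, minimax rate, noise sensitivity, online updating.

## 1. Introduction

Two standard responses to big data are sequential updating, which we call ONLINE, and divide-and-conquer (Lin and Xi (2011); Chen and Xie (2014)). For a mean, either reproduces the full-data (OFFLINE) estimator. Smoothing is harder, because the appropriate bandwidth depends on a total sample size that may be unknown when an observation is discarded.

For ONLINE this difficulty costs little. Kong and Xia (2019) showed that, with second-order kernels and bandwidths tied to the index of each observation, the relative efficiency exceeds 0.91 in every dimension; see also Hall and Patil (1994). Yang and Yao (2023) raised the efficiency by storing several candidate bandwidths. Zhang and Simon (2022) and Quan and Lin (2024) obtained optimal regression rates with nearly minimal memory.

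The counterpart for divide-and-conquer is a *mergeable summary* (Agarwal et al. (2013)). Pieces of data are summarized separately, and any two summaries can later be combined into a summary of their union. We call this approach MERGE. Divide-and-conquer smoothing can be rate-optimal when every piece is undersmoothed according to the total sample size (Zhang, Duchi and Wainwright (2015)). When that total is open-ended, the size of a summary has to be governed by the data it represents. We ask how accurate MERGE can then be.

The closest statistical results concern communication constraints; see Braverman et al. (2016), Zhu and Lafferty (2018), Barnes, Han and Özgür (2020) and Szabó and van Zanten (2020). They limit the messages of sites that hold raw data and may be assigned different tasks. They do not address the loss that accumulates when summaries of summaries are compressed again. Feldman et al. (2010) showed that merging can simulate deterministic streaming computation of symmetric functions, and that this fails for promise problems and private randomness.

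Our answer is that summaries of size $n^\alpha$ effectively raise the dimension from $p$ to $p/\alpha$. The upper bound holds for every smoothness $s$. The lower bound covers arbitrary position-independent schemes, and matches it up to a factor $N^{o(1)}$ when $s\ge p/2$. For $s<p/2$ we prove a polynomial loss but do not determine its exponent.

Section 2 presents the statistical results and Section 3 the inequality behind the lower bound. All proofs are in the Appendix.

## 2. Nonparametric Density Estimation

Let $\mathbf X_1,\ldots,\mathbf X_N$ be IID with density $f$ on the torus $[0,1)^p$.

A MERGE scheme consists of three maps. The first turns one observation into a *summary*, which is a finite binary string. The second turns two summaries into one. The third turns a summary into an estimate $\hat f$. Given a binary tree with the observations at its leaves, the maps are applied from the leaves to the root. Each application may use fresh random numbers, as well as a random seed shared by all applications. We assume the following.

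(A1) For given $s>0$ and $L>1$, the partial derivatives of $f$ of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. This class is denoted by $\mathcal F$.

(A2) The map used at a node may depend on the size and shape of the subtree below it, but not on the position of that subtree.

(A3) For some $0<\alpha<1$, the expected length of a summary of $n$ observations is at most $n^{\alpha+o(1)}$, uniformly over trees and over $\mathcal F$.

The risk of a scheme is
$$R_N=\max_{\text{trees with }N\text{ leaves}}\ \sup_{f\in\mathcal F}\ E\int(\hat f-f)^2 .$$
The tree does not depend on the data or on the random numbers.

### 2.1. ONLINE and MERGE estimators

For each $j\ge0$, divide the torus into cubes of side $2^{-j}$. Give $\mathbf X_i$ a level $J_i\ge0$, so that $2^{-J_i}$ plays the role of its bandwidth. Let $C_{j,l}$ be the number of observations with $J_i\ge j$ that fall in the $l$th cube of level $j$. The summary is the list of nonzero counts.

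Given $\mathbf x$, take a cubic block of $\lceil s\rceil^p$ cubes of level $j$ containing it. A polynomial of degree less than $\lceil s\rceil$ in each variable is determined by its averages over these cubes. Its value at $\mathbf x$ is therefore a linear combination of the averages, with weights $c_l(\mathbf x)$ bounded in terms of $s$ and $p$. Define
$$\hat f_j(\mathbf x)=\frac{2^{jp}}{N_j}\sum_l c_l(\mathbf x)C_{j,l},\qquad N_j=\sum_{i=1}^NP(J_i\ge j).\tag{2.1}$$

If the index $i$ is available, the bandwidth can decrease with it, as in Kong and Xia (2019). We record the resulting familiar rate for comparison.

**Lemma 1.** *Assume* (A1), *and take $J_i=\lfloor\log_2 i/(2s+p)\rfloor$ and $j=J_{\lceil N/2\rceil}$. The summary has $O(N^{p/(2s+p)}\log N)$ bits, and the mean squared error of* (2.1) *is $O(N^{-2s/(2s+p)})$, uniformly in $\mathbf x$ and $f$.*

Under (A2) there is no index, and we let each observation draw its bandwidth at random.

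**Theorem 1.** *Assume* (A1), *and let $0<\alpha<1$. Draw the $J_i$ independently with*
$$P(J_i\ge j)=2^{-jp(1-\alpha)/\alpha},\qquad j\ge0,$$
*and merge summaries by adding counts. A summary of $n$ observations does not depend on the tree, and has expected length $O(n^\alpha\log 2n)$. With $j=\lfloor\log_2N/(2s+p/\alpha)\rfloor$,*
$$\sup_{f\in\mathcal F}\sup_{\mathbf x}E\{\hat f_j(\mathbf x)-f(\mathbf x)\}^2=O\big(N^{-2s/(2s+p/\alpha)}\big).$$

### 2.2. Optimum of MERGE estimators

At the level it finally uses, this scheme ignores almost all observations. One might hope to do better with random projections, or with a nonlinear code that uses every observation. The main result rules this out.

**Theorem 2.** *Under* (A1)–(A3), *every MERGE scheme satisfies*
$$R_N\ \ge\ \begin{cases}N^{-2s/(2s+p/\alpha)-o(1)},& s\ge p/2,\\[2pt] N^{-2s/(2s/\alpha+p)-o(1)},& s<p/2.\end{cases}$$

For $s\ge p/2$, the optimal exponent is thus $2s/(2s+p/\alpha)$. For all $s$, $p$ and $\alpha<1$, the minimax efficiency of MERGE against OFFLINE tends to zero polynomially. For example, let $s=2$ and $p=1$. With summaries of size $n^{1/5+o(1)}$, ONLINE has risk of order $N^{-4/5}$, whereas the best MERGE scheme has risk $N^{-4/9+o(1)}$.

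The reason is a lack of coordination. A short summary describes only a few directions in which $f$ may vary. If all pieces choose the same directions, their summaries can be added, but most directions are never examined. If they choose different directions, their summaries do not overlap, and most of the content is lost at each merge. The next section makes this argument valid for arbitrary summaries.

## 3. Sums of Sub-Gaussian Vectors with Small Covariance

Random vectors in this section take values in a Euclidean space of arbitrary finite dimension. Write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|X\|_2^2=E|X|^2$, and $G$ for a standard normal vector.

Call $X$ *$\sigma$-sub-Gaussian* if $Ee^{\langle v,X\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$; this forces $EX=0$. Write $X\in SG(\sigma,e)$ if $\|X-X'\|_2\le e$ for some $\sigma$-sub-Gaussian $X'$. The property is preserved by conditional expectations and linear contractions, so $X'$ may be taken to be a function of $X$. By Hölder's inequality, both parameters add when vectors with any dependence are added.

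For $\sigma$-sub-Gaussian $X$ and any $Z$, the Donsker–Varadhan inequality gives
$$\|E(X|Z)\|_2^2\le2\sigma^2I(X;Z),\tag{3.1}$$
where $I$ is mutual information. Thus $\sigma^2$ limits what one bit can say about $X$. Summing $k$ independent copies multiplies $\sigma^2$ by $k$, which is why a sum can be an economical summary. When the covariance is small, this gain essentially disappears.

**Theorem 3.** *For $0<\delta<1$ and $a>0$ there is $k_0(\delta,a)$ such that the following holds for all $k\ge k_0$, in every dimension. If $Y$ is $1$-sub-Gaussian, $\mathrm{Cov}(Y)\preceq k^{-20}\mathbf I$ and $\|Y\|_2\le k^a$, then independent copies of $Y$ satisfy*
$$Y_1+\cdots+Y_k\in SG(k^\delta,k^{-a}).$$

The proof uses the Ornstein–Uhlenbeck operator $T_\rho d(x)=E\,d(\rho x+\sqrt{1-\rho^2}\,G)$ and the following property of convex functions. It is an analogue of the noise sensitivity theorem of Benjamini, Kalai and Schramm (1999), and is related to the chaos phenomena in Chatterjee (2014).

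**Lemma 2.** *Let $d=\nabla\phi$ with $\phi$ convex, and suppose that*
$$Ed(G)=0,\quad \mathrm{Cov}\{d(G)\}\preceq\lambda\mathbf I,\quad E|d(G)|^2\le b,\quad E\langle G,d(G)\rangle\le b .$$
*For $0\le\rho\le1$ and every integer $r\ge2$,*
$$\|T_\rho d(G)\|_2^2\le b\,\big\{\rho^{2r}+C_r\lambda^{1/4}\log^r(2+b/\lambda)\big\}.$$

Lemma 2 rests on a decomposition of tensors. Let $H$ have modes $0,1,\ldots,m$, where mode $0$ may have dimension one. For nonempty $S\subseteq\{1,\ldots,m\}$, let $\|H\|_S$ be the operator norm of $H$ viewed as a matrix, with rows indexed by the modes in $S$ and columns by all the others. Put
$$\|H\|_{uv}=\max\{\|H\|_S:\ S\text{ cont} \text{ains exactly one of }u,v\}.$$

**Lemma 3.** *Let $m\ge2$, $|H|\le\Lambda$, and $\|H\|_{\{u\}}\le1$ for $u=1,\ldots,m$. Then $H=\sum_{1\le u<v\le m}K^{uv}$, where $\|K^{uv}\|_{uv}\le\ell$, $|K^{uv}|\le\ell\Lambda$ and $\ell=C_m\log^{m-2}(2+\Lambda)$.*

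This is an operator-norm version of the existence of pendant pairs for symmetric submodular functions (Queyranne (1998)). Its proof adapts the uncrossing argument of Gomory and Hu (1961).

## Appendix: Proofs

### A.1. Proofs of Lemma 1 and Theorem 1

The expectation of (2.1) is the same linear combination of the cube averages of $f$. It reproduces the Taylor polynomial of $f$ at $\mathbf x$, so the bias is $O(2^{-js})$. Each count has variance at most $LN_j2^{-jp}$, so the variance of (2.1) is $O(2^{jp}/N_j)$.

In Lemma 1, $N_j\ge N/2$ and there are $O(N^{p/(2s+p)})$ counts. In Theorem 1, $2^{jp}/N_j=2^{jp/\alpha}/N$. This gives both rates.

In Theorem 1, the expected number of nonzero counts at level $j$ is at most $\min\{2^{jp},n2^{-jp(1-\alpha)/\alpha}\}$. Each count, with its address, takes $O(j+\log2n)$ bits. The two bounds cross at $2^{jp}=n^\alpha$, and summing over $j$ gives $O(n^\alpha\log 2n)$. ∎

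### A.2. Proof of Lemma 3

The case $m=2$ is immediate, and we use induction on $m$.

Suppose $K=\sum_aU_a\otimes V_a$, where $U_a$ has modes $A\subset\{1,\ldots,m\}$ and $V_a$ has the remaining modes. Regard $U=(U_a)$ and $V=(V_a)$ as tensors with an extra mode $a$. If $A\setminus S$ and $S\setminus A$ are nonempty, then
$$\|K\|_S\le\|U\|_{A\setminus S}\,\|V\|_{S\setminus A}.\tag{A.1}$$
Indeed, as an operator on the modes $S$, $K$ is a composition of two maps. First $V$ maps the modes $S\setminus A$ to its other modes, including $a$. Then $U$ maps $a$ and $A\cap S$ to $A\setminus S$.

Let $R^2=2^{m+6}$ and $t=\max_SR^{-|S|}\|H\|_S$, the maximum being over nonempty proper subsets of $\{1,\ldots,m\}$. If $t\le1$, then $\|H\|_{12}\le R^m$ and we are done.

Otherwise, keep $t$ fixed and visit once each proper subset $A$ with $|A|\ge2$. At $A$, take the singular value decomposition of the current tensor $H$ across $A$. Subtract from $H$ the part $K$ whose singular values exceed $tR^{|A|}/4$. We claim that $\|H\|_S\le2tR^{|S|}$ for all proper $S$ throughout this sweep.

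Both $K$ and $H-K$ arise from $H$ by an orthogonal projection, which can be applied either to the modes $A$ or to the other modes. Hence neither exceeds $H$ in $|\cdot|$. The same holds in $\|\cdot\|_S$ when $S\subseteq A$, $S\supseteq A$ or $S\cap A=\emptyset$, and in particular for singletons.

Write $K=\sum_aU_a\otimes V_a$ with orthonormal $V_a$, absorbing the singular values into $U_a$. While the claim holds,
$$\|U\|_B\le2tR^{|B|}\ \ (B\subset A),\qquad \|V\|_B\le8R^{|B|-|A|}\ \ (B\cap A=\emptyset).\tag{A.2}$$
For every $S$ not covered above, (A.1) gives
$$\|K\|_S\le16tR^{|S|-2|A\cap S|}\le2^{-m-2}tR^{|S|}.$$
There are fewer than $2^m$ visits, so the increases in $\|H\|_S$ total at most $tR^{|S|}/4$. This proves the claim. It also shows that $\|H\|_S\le tR^{|S|}/2$ for all proper $S$ at the end of the sweep. Since initially $t\le\Lambda$, we reach $t\le1$ after $O\{\log(2+\Lambda)\}$ sweeps.

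It remains to decompose each subtracted $K$. The tensor $U$, with $a$ as its mode $0$, satisfies the hypotheses with $|A|<m$ in place of $m$. Write $U=\sum_{u<v}U^{uv}$ by induction, where $u,v\in A$, and put $K^{uv}=\sum_aU^{uv}_a\otimes V_a$. Then $|K^{uv}|=|U^{uv}|$.

Let $S$ contain exactly one of $u,v$. If $S\subset A$, then $\|K^{uv}\|_S=\|U^{uv}\|_S$. Otherwise (A.1) and (A.2) give $\|K^{uv}\|_S\le8R^m\|U^{uv}\|_{uv}$. Summing over the subtracted parts completes the proof. ∎

### A.3. Proof of Lemma 2

Let $H_j$ be the symmetric tensor of $j$th derivatives of $x\mapsto E\phi(x+G)$ at zero. The Hermite expansion gives
$$\|T_\rho d(G)\|_2^2=\sum_{j\ge2}\frac{\rho^{2j-2}|H_j|^2}{(j-1)!},\qquad |H_j|^2\le(j-1)!\,b,\qquad \|H_j\|_{\{u\}}^2\le(j-1)!\,\lambda .$$
The terms with $j>r$ contribute at most $\rho^{2r}b$.

Fix $2\le j\le r$, and let $g_0,\ldots,g_{j-2}$ be independent standard normal vectors. Let $\mathcal H$ be the Hessian of $x\mapsto E\phi(x+g_0/\sqrt{j-1})$ at $(g_1+\cdots+g_{j-2})/\sqrt{j-1}$. Convexity, Gaussian integration by parts and Bessel's inequality give
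$$\mathcal H\succeq0,\qquad E\,\mathrm{tr}\,\mathcal H\le b,\qquad E\,\mathrm{tr}\,\mathcal H^2\le(j-1)b .$$
By Hölder's inequality, $E\,\mathrm{tr}\,\mathcal H^{4/3}\le C_jb$.

For a tensor $K$ with $j$ modes, let $K[g]$ be the matrix obtained by contracting the modes other than $u,v$ with $g_1,\ldots,g_{j-2}$. Further integration by parts gives
$$\langle H_j,K\rangle=(j-1)^{(j-2)/2}E\langle\mathcal H,K[g]\rangle .$$

We bound $K[g]$ by iterating a matrix Khintchine inequality, as in Haagerup and Pisier (1993). For matrices $B_i$ and independent standard normals $\xi_i$, Wick's formula and the Cauchy–Schwarz inequality give, in the Schatten 4-norm,
$$E\Big\|\sum_i\xi_iB_i\Big\|_{S_4}^4\le2\,\mathrm{tr}\Big(\sum_iB_iB_i^\top\Big)^2+\mathrm{tr}\Big(\sum_iB_i^\top B_i\Big)^2 .$$
The two traces are the fourth powers of the Schatten norms obtained by moving the index $i$ to the columns or to the rows. After $j-2$ applications, every resulting matrix is a rearrangement of $K$ that separates $u$ from $v$. Hence $E\|K[g]\|_{S_4}^4\le3^{j-2}\|K\|_{uv}^2|K|^2$, and Hölder's inequality yields
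$$\langle H_j,K\rangle\le C_jb^{3/4}\|K\|_{uv}^{1/2}|K|^{1/2}.$$

Apply Lemma 3 to $H_j/\sqrt{(j-1)!\lambda}$, rescale, and sum the last inequality over the parts. We obtain $|H_j|^2\le C_jb\lambda^{1/4}\log^{j-2}(2+b/\lambda)$, as required. ∎

### A.4. Proof of Theorem 3

We use two known results. Let $\gamma$ be the standard normal law, and let $\mu=e^V\gamma$ be a probability measure with finite second moment.

- $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ (Talagrand (1996)).
- If $V$ is convex, the quadratic optimal transport map from $\mu$ to $\gamma$ is the 1-Lipschitz gradient of a convex function (Caffarelli (2000); see Fathi, Gozlan and Prod'homme (2020)). By Legendre duality, the optimal map from $\gamma$ to $\mu$ is then $x+\nabla\phi(x)$ with $\phi$ convex.

Put $t=k^{\delta/4}$ and $\lambda=k^{-20}$. Constants depend only on $\delta$ and $a$, and $k$ is large. Write $Q\in\mathcal G(\sigma,e)$ if the sum of $k$ independent copies of $Q$ lies in $SG(\sigma,e)$. This class has the same closure properties as $SG$.

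*Step 1: absorbing the sum in Gaussian noise.* The use of transport to absorb interference is inspired by Polyanskiy and Wu (2016). Let $\bar Y=Y/t$ and $b=\|\bar Y\|_2^2$. The law $\mu$ of $G+\bar Y$ has
$$V(x)=\log E'e^{\langle x,\bar Y'\rangle-|\bar Y'|^2/2},$$
where $\bar Y'$ is an independent copy, so $V$ is convex. Jensen's inequality in $G$ gives
$$\mathrm{KL}(\mu\|\gamma)\le E\log E'e^{\langle\bar Y,\bar Y'\rangle}\le b/(2t^2).$$
Hence $G+d\sim G+\bar Y$, where $d=\nabla\phi(G)$, $\phi$ is convex and $\|d\|_2^2\le b/t^2$.

Comparing moments gives $Ed=0$ and $2E(dG^\top)+E(dd^\top)=\mathrm{Cov}(\bar Y)$. Here $E(dG^\top)\succeq0$, since it is the Hessian of a smoothed convex function. Lemma 2 therefore applies, and a large fixed $r$ gives $\|T_{1/t}\nabla\phi(G)\|_2^2\le2bk^{-4}$.

Let $\Gamma=G+\sqrt{t^2-1}\,G'$, with $G'$ an independent standard normal vector. Then $\|E(d|\Gamma)\|_2^2\le2bk^{-4}$. Also, $\Gamma+d$ is distributed as $\bar Y$ plus independent $N(0,t^2\mathbf I)$ noise.

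Start with $\Gamma_0\sim N(0,t^2\mathbf I)$, independent of $Y_1,\ldots,Y_k$. For $i=1,\ldots,k$, draw $(\Gamma_i,d_i)$ from the conditional law of $(\Gamma,d)$ given $\Gamma+d=\Gamma_{i-1}+\bar Y_i$. By induction, $(\Gamma_i,d_i)\sim(\Gamma,d)$, and
$$\Gamma_0+\sum_i\bar Y_i=\Gamma_k+\sum_id_i .\tag{A.3}$$
For $i<l$, the vectors $d_i$ and $d_l$ are independent given $\Gamma_i$. Consequently,
$$\Big\|\sum_id_i\Big\|_2^2\le k\|d\|_2^2+k^2\|E(d|\Gamma)\|_2\|d\|_2\le2kb/t^2 .$$

Take conditional expectations in (A.3) given $Y_1,\ldots,Y_k$, multiply by $t$, and average over permutations of the arguments. This gives $\sum_iY_i=W+W'$, where $W$ and $W'$ are centered symmetric functions, $W$ is $t^2$-sub-Gaussian, and $\|W'\|_2^2\le2k\|Y\|_2^2/t^2$.

Identify $Y$ with $Y_1$, and put $Q_1=E(W|Y_1)$ and $R_1=E(W'|Y_1)$. The projections $E(W'|Y_i)$ are orthogonal, so
$$Y=Q_1+R_1,\qquad\|R_1\|_2\le\sqrt2\,\|Y\|_2/t .$$

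*Step 2: extracting the additive part.* We use the interpolation device behind Pisier's bound for the Rademacher projection (Pisier (1989)). Let $W=\sum_{m\ge1}W_m$ be the Hoeffding decomposition by degree. Then $W_1$ is a sum of $k$ independent copies of $Q_1$. For $0\le\eta\le1$, the vector $W(\eta)=\sum_m\eta^mW_m$ is an average of conditional expectations of $W$, so it is $t^2$-sub-Gaussian.

For a fixed integer $r$, solve the Vandermonde system $\sum_{l=1}^rc_l(l/r)^m=1\{m=1\}$ for $1\le m\le r$. Then
$$\Big\|W_1-t\sum_lc_lW\Big(\frac l{rt}\Big)\Big\|_2\le C_rt^{-r}\|W\|_2 .$$
Since $\|W\|_2\le2k^{a+1/2}$, taking $r$ large shows that $Q_1\in\mathcal G(Ct^3,k^{-a-1})$.

*Step 3: restoring the hypotheses.* Let $P$ project onto the eigenspaces of $\mathrm{Cov}(R_1)$ with eigenvalues above $\lambda$. Put
$$Q_2=(\mathbf I-P)Q_1,\qquad R_2=(\mathbf I-P)R_1+PY .$$
Then $Y=Q_2+R_2$ and $\mathrm{Cov}(R_2)\preceq4\lambda\mathbf I$. Moreover $\|R_2\|_2\le\|R_1\|_2$, because $\|PY\|_2^2\le\lambda\,\mathrm{rank}P\le\|PR_1\|_2^2$.

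Next let $Z=R_2+G$ with a fresh $G$, and put
$$Q=Q_2-E(Q_2|Z),\qquad R=\{R_2-E(R_2|Z)\}+E(Y|Z).$$
Again $Y=Q+R$, and $Q\in\mathcal G(2Ct^3,2k^{-a-1})$. The term in braces equals $E(G|Z)-G$, so $R$ is 3-sub-Gaussian. Also $\mathrm{Cov}(R)\preceq9\lambda\mathbf I$. By (3.1),
$$\|E(Y|Z)\|_2^2\le2I(Y;Z)\le2I(R_2;Z)\le\|R_2\|_2^2 ,$$
so $\|R\|_2\le2\|R_2\|_2$. Thus $R/3$ satisfies the hypotheses of the theorem, with $\|R/3\|_2\le\|Y\|_2/t$.

*Step 4: iteration.* Repeating Steps 1–3 a total of $m$ times gives
$$Y=\sum_{i<m}3^iQ^{(i)}+3^mY^{(m)},\qquad \|Y^{(m)}\|_2\le k^at^{-m},$$
with each $Q^{(i)}\in\mathcal G(2Ct^3,2k^{-a-1})$. For a large fixed $m$, it follows that $Y\in\mathcal G(C't^3,C'k^{-a-1})$. Since $t^3=k^{3\delta/4}$, the theorem follows. ∎

### A.5. Proof of Theorem 2

Fix an integer $T\ge1$ and let $N\to\infty$. Constants may depend on $T,s,p,\alpha$ and $L$. A quantity is *negligible* if it is uniformly $O(N^{-a})$ for every fixed $a$. Put
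$$q=\max\{1,p/(2s)\},\qquad \nu=1-\alpha+\alpha q(1+2s/p),$$
$$k=\lceil N^{1/(\nu T)}\rceil,\quad n=k^T,\quad b=kn^\alpha,\quad D=\lceil(bk^{22})^{q/p}\rceil^p,\quad\epsilon=cD^{-s/p},\quad w=kb\epsilon^2,$$
where $0<c\le1$ is small. Since $q\ge1$, $2sq/p\ge1$ and $N/n\le b^{q(1+2s/p)-1}$, we have
$$D\ge bk^{22},\qquad w\le k^{-21},\qquad Nw/n\le kb^q=o(D).\tag{A.4}$$

*Step 1: the densities and the tree.* Take a smooth nonzero $\psi$ supported in $(0,1)^p$, with $|\psi|\le1$ and $\int\psi=0$. Divide the torus into $D$ equal cubes, and let $\psi_l$ be $\psi$ with its domain rescaled to the $l$th cube. For small $c$, all the functions
$$f_\theta=1+\epsilon\sum_l\theta_l\psi_l,\qquad\theta\in\{-1,1\}^D,$$
belong to $\mathcal F$.

Let $M_0$ be one observation. Obtain $M_{i+1}$ by merging $k$ independent copies of $M_i$ from left to right, after applying the first map when $i=0$. Divide the sample into $\lfloor N/n\rfloor$ subtrees of level $T$ and fewer than $k$ subtrees of each lower level, and join these in any fixed way.

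Condition on the shared seed, and let $\mu_i^\theta$ be the law of $M_i$. By (A2), the $k$ inputs to $M_{i+1}$ are IID. Call $\theta$ *admissible* if $\mu_1^\theta,\ldots,\mu_T^\theta$ all have entropy at most $b$. The entropy of a random binary string is at most twice its expected length plus one. By (A3) and Markov's inequality, with probability at least $1/2$ over the seed, at least three quarters of all $\theta$ are admissible. Fix such a seed.

Let $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Call a set $\Theta$ *$j$-tight* if $h^2(\mu_i^\theta,\mu_i^{\theta'})\le w$ for all $\theta,\theta'\in\Theta$ and $i\le j$. Every set is $0$-tight. Steps 2–4 prove the following.

**Claim.** *For $1\le j\le T$, every nonempty $(j-1)$-tight set $\Theta$ of admissible points contains a $j$-tight subset with at least $2^{-o(D)}|\Theta|$ elements.*

*Step 2: bounding likelihood ratios.* Fix $\theta_0\in\Theta$, and take expectations under $\theta_0$. The ratios $L_i(\theta)=d\mu_i^\theta/d\mu_i^{\theta_0}$, evaluated at $M_i$, satisfy
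$$L_{i+1}(\theta)=E\Big\{\prod_{l=1}^kL_i^{(l)}(\theta)\,\Big|\,M_{i+1}\Big\},\tag{A.5}$$
where $l$ indexes the inputs. Let $\tilde L_i$ be $L_i$ clipped to $[1-\tau_i,1+\tau_i]$, with $\tau_i=k^{-4}(4\log N)^i$. We show by induction that $E|L_i-\tilde L_i|$ is negligible for $\theta\in\Theta$ and $i\le j$.

For $i=0$, this holds because $|L_0-1|\le4\epsilon\le\tau_0$. Suppose it holds for some $i<j$. By independence, replacing each $L_i^{(l)}$ by $\tilde L_i^{(l)}$ changes the product in (A.5) negligibly in $L^1$. Tightness and (A.4) give
$$P(|L_i-1|>k^{-5})\le Cwk^{10}\le k^{-2}.$$
The probability that more than $\log N$ of the $k$ inputs exceed this threshold is at most $k^{-\log N}$, which is negligible. Outside that event,
$$\Big|\prod_l\tilde L_i^{(l)}-1\Big|\le2(k^{-4}+\tau_i\log N)\le\tau_{i+1}.$$
The clipped product never exceeds 2. Jensen's inequality for the function $(|x-1|-\tau_{i+1})_+$ now completes the induction.

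It follows that (A.5) holds for the clipped ratios up to an error negligible in $L^1$. Since both sides are then bounded, the error is also negligible in $L^2$.

*Step 3: removing the directions shared by all pieces.* We use an energy argument in the spirit of Frieze and Kannan (1999). For nonempty $A\subseteq\Theta$, let $\Sigma_i(A)$ be the covariance operator of the vector $\tilde L_i(\theta)\in L^2(\mu_i^{\theta_0})$ when $\theta$ is uniform on $A$. Tightness gives $\mathrm{tr}\,\Sigma_i(\Theta)\le9w$ for $i<j$. Put $\lambda=\epsilon^2k^{-20}$, and choose $A$ to minimize
$$\sum_{i<j}\mathrm{tr}\,\Sigma_i(A)+\frac{\lambda}{\log^2N}\log\frac{|\Theta|}{|A|}.$$
Comparison with $\Theta$ itself shows that
$$\log(|\Theta|/|A|)\le9Tk^{21}b\log^2N=o(D).\tag{A.6}$$

Moreover, $\Sigma_i(A)\preceq\lambda\mathbf I$ for all $i<j$. Otherwise, take a unit eigenvector $g$ with eigenvalue above $\lambda$. Partition $A$ by rounding $\langle\tilde L_i(\theta),g\rangle\in[-2,2]$ to a grid of mesh $\sqrt\lambda$, which gives $N^{O(1)}$ parts. On average over the parts, weighted by size, the sum of traces falls by at least $3\lambda/4$. The penalty rises on average by only $O(\lambda/\log N)$, contradicting minimality.

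*Step 4: propagating sub-Gaussianity.* Give $A\times A$ the uniform probability measure, and define a random vector $Y_i$ in $L^2(A\times A)$ by
$$Y_i(\theta,\theta')=\tilde L_i(\theta)-\tilde L_i(\theta').$$
We show for $i\le j$ that $Y_i\in SG(\sigma_i,e_i)$, where $\sigma_i=4\epsilon\{2k^{1/(4T)}\}^i$ and $e_i$ is negligible. For $i=0$ this follows from Hoeffding's lemma, since $EY_0=0$ and $|Y_0|\le4\epsilon$.

Suppose it holds for some $i<j$. By Step 2 and telescoping, $Y_{i+1}$ differs negligibly in $L^2$ from the conditional expectation, given $M_{i+1}$, of
$$\sum_lY_i^{(l)}+\sum_l(B_l-1)Y_i^{(l)},\qquad B_l(\theta,\theta')=\prod_{u<l}\tilde L_i^{(u)}(\theta)\prod_{u>l}\tilde L_i^{(u)}(\theta').$$
The multiplier $B_l$ is independent of $Y_i^{(l)}$, and $|B_l-1|\le2k\tau_i\le1/k$ pointwise. The second sum therefore lies in $SG(\sigma_i,e_i)$.

For the first sum, note that $E(Y_i\otimes Y_i)$ and $2\Sigma_i(A)$ are the two Gram operators of the same kernel. They have the same norm, which is at most $2\lambda$. The sub-Gaussian approximation to $Y_i$ thus has covariance at most $(4\lambda+2e_i^2)\mathbf I\preceq\sigma_i^2k^{-20}\mathbf I$. Its $L^2$ norm is at most $k^C\sigma_i$. Theorem 3, with $\delta=1/(4T)$ and arbitrarily large $a$, places the first sum within negligible distance of a $k^{1/(4T)}\sigma_i$-sub-Gaussian vector. This completes the induction.

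Now $Y_j$ is a function of $M_j$, whose entropy is at most $b$. By (3.1),
$$2\,\mathrm{tr}\,\Sigma_j(A)=\|Y_j\|_2^2\le(\sigma_j\sqrt{2b}+e_j)^2\le Cw/\sqrt k .$$
For at least half of the points of $A$, the vector $\tilde L_j(\theta)$ is within squared distance $Cw/\sqrt k$ of its average over $A$. Since clipping has a negligible effect in $L^1$, any two such points satisfy $h^2(\mu_j^\theta,\mu_j^{\theta'})\le w$. Together with (A.6), this proves the Claim.

*Step 5: the risk bound.* By $T$ applications of the Claim, every set of at least $2^{D-2}$ admissible points contains a $T$-tight set of size $2^{D-o(D)}$. Removing such sets repeatedly, we cover at least half of $\{-1,1\}^D$ by disjoint ones. Let $\Theta$ be one of them.

For $\theta,\theta_0\in\Theta$ and $i\le T$, we have $L_i\le3^n$. Treating $L_i\le2$ and $L_i>2$ separately, and using Step 2,
$$\mathrm{KL}(\mu_i^\theta\|\mu_i^{\theta_0})=E(L_i\log L_i-L_i+1)\le Cw+CnE|L_i-\tilde L_i|\le C'w .$$
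The estimator depends on the data only through the summaries of the subtrees in Step 1. These are independent given $\theta$, and there are at most $N/n+Tk$ of them. For $\theta$ uniform on $\Theta$, (A.4) gives
$$I(\theta;\hat f)\le C'(N/n+Tk)w=o(D).$$

Let $f_{\hat\theta}$ be a member of the family nearest to $\hat f$ in $L^2$. A Hamming ball of radius $D/4$ contains at most $2^{0.82D}$ points. By Fano's inequality, $\hat\theta$ and $\theta$ differ in more than $D/4$ coordinates with probability $1-o(1)$. On that event,
$$\int(\hat f-f_\theta)^2\ge\frac14\int(f_{\hat\theta}-f_\theta)^2\ge\frac{\epsilon^2}4\int\psi^2 .$$

Averaging over the sets $\Theta$ and over the seed, we obtain
$$R_N\ge c'\epsilon^2\ge c''N^{-2sq(\alpha+23/T)/(p\nu)} .$$
Since $T$ is arbitrary, $R_N\ge N^{-2sq\alpha/(p\nu)-o(1)}$. The exponent $2sq\alpha/(p\nu)$ equals $2s/(2s+p/\alpha)$ when $q=1$, and $2s/(2s/\alpha+p)$ when $q=p/(2s)$. ∎
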